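# Products of Finitely Many Bregman Projections onto Hyperplanes in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $f$ be a supercoercive Legendre function on a reflexive Banach space which is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. If $f$ is quadratic, then all products of Bregman projections onto hyperplanes are affine. We prove that for every other such $f$ these products are universal. In infinite dimensions they approximate every continuous map uniformly on compact sets, even when the hyperplanes are required to have a common point. In finite dimensions, from two on, they approximate every diffeomorphism between two hyperplanes in the same sense.

As an application, we show that in these finite dimensions only quadratic functions make the cyclic projection sweeps converge for all linear systems, consistent or not.

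*2020 Mathematics Subject Classification.* 47H09, 47J25, 65F10, 90C25, 93B05.

*Key words and phrases.* Bregman projection, convex feasibility problem, Kaczmarz method, Legendre function, Lie algebra of vector fields, product of resolvents.

## 1. Introduction

Consider the problem of finding a common zero of maximal monotone mappings $A_1,\dots,A_N$ on a reflexive Banach space $X$. Sabach [13] solves it by means of the product $T=\mathrm{Res}^f_{A_N}\cdots\mathrm{Res}^f_{A_1}$ of the resolvents $\mathrm{Res}^f_A=(\nabla f+A)^{-1}\circ\nabla f$ of Bauschke, Borwein and Combettes [5]. With unit parameters and no errors, his first algorithm reads

$$
\begin{cases}
C_j=\{z: D_f(z,Tx_j)\le D_f(z,x_j)\},\\
Q_j=\{z:\langle\nabla f(x_0)-\nabla f(x_j),z-x_j\rangle\le0\},\\
x_{j+1}=\mathrm{proj}^f_{C_j\cap Q_j}(x_0),
\end{cases}\tag{1.1}
$$

where $D_f$ is the Bregman distance. The algorithm sees the problem only through $T$. It is therefore natural to ask which maps can occur as $T$.

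We study the most rigid instance of this question, in which the problem is a finite system of linear equations. Each resolvent is then the Bregman projection $P_E=\mathrm{proj}^f_E$ onto a closed affine hyperplane $E$. We call such a product

$$T=P_{E_N}\cdots P_{E_1}\tag{1.2}$$

a *sweep*, and we call it *consistent* if the hyperplanes have a common point.

If $f$ is quadratic, then (1.2) is one cycle of Kaczmarz's method. It is affine, and nonexpansive in the norm defined by $f$. Tanabe [15] proved that its iterates converge even when the system has no solution. For general $f$, the iteration of consistent sweeps goes back to Bregman [6], and its convergence theory closely parallels the Hilbert space theory (see [4, 5, 12]). That theory rests on the inequality $D_f(z,Tx)\le D_f(z,x)$ for solutions $z$. Inconsistent problems have been treated by modifying the method (see, for instance, [17]).

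One might expect some further trace of the Hilbert space rigidity to survive, at least when $f$ is nearly quadratic. We prove the opposite. Let $f$ satisfy the assumptions of [13, Theorem 4.1], recalled in Section 2.1, and suppose that $f$ is not quadratic.

* If $2\le\dim X<\infty$, then every diffeomorphism between two hyperplanes is a locally uniform limit of sweeps (Theorem 3.1).
* If $\dim X=\infty$, then every continuous map from a compact subset of $X$ into $X$ is a uniform limit of *consistent* sweeps (Theorem 4.1).

No second derivatives of $f$ are assumed. We give no bound on the number of hyperplanes, and in finite dimensions we do not describe all limits of sweeps.

Three earlier ideas enter the proof. Turning a subspace slowly by many projections is a familiar device in Hilbert space, used, for example, by Kopecká and Paszkiewicz [9]. Generating diffeomorphisms through Lie brackets is standard in control theory [1]. The closest results there concern a nonlinear field together with affine fields [8], or together with constant fields on a torus [2]. Finally, the fact that polynomials in Lie derivatives can act as multiplication by Wronskians is due to Razmyslov [11]. In our setting not even the translations are given, and they too have to be produced from projections.

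Section 2 collects the tools. Sections 3 and 4 contain the two approximation theorems. Section 5 applies the first of them to inconsistent systems and to Algorithm (1.1), and Section 6 discusses particular choices of $f$.

## 2. Preliminaries

Spaces of continuous maps carry the topology of uniform convergence on compact sets. "Smooth" means $C^\infty$, and diffeomorphisms are smooth.

**2.1. Functions and Projections.** Throughout, $X$ is a real reflexive Banach space. The function $f:X\to\mathbb R$ is a supercoercive Legendre function which is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. In finite dimensions this just says that $f$ is differentiable and strictly convex, and that $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. We call $f$ *quadratic* if $\nabla f$ is affine, and we write

$$D_f(z,x)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle .$$

We use the following standard consequences of the assumptions (see [7, 16]).

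(F1) The conjugate $f^*$ is finite, strictly convex and supercoercive. The maps $\nabla f$ and $\nabla f^*$ are mutually inverse, continuous, and bounded on bounded sets.

(F2) If $\{x_j\}$ is bounded and $D_f(z_j,x_j)\to0$, then $\|z_j-x_j\|\to0$.

(F3) $D_f(z,x)\to\infty$ when one argument tends to infinity and the other stays bounded.

Let $M$ be a closed affine subspace. The minimizer $P_Mx$ of $D_f(\cdot,x)$ over $M$ is the unique point of $M$ for which $\nabla f(P_Mx)-\nabla f(x)$ annihilates $M-M$. Hence

$$D_f(z,x)=D_f(z,P_Mx)+D_f(P_Mx,x),\qquad z\in M,\tag{2.1}$$

$$\langle\nabla f(P_Mx)-\nabla f(P_My),P_Mx-P_My\rangle=\langle\nabla f(x)-\nabla f(y),P_Mx-P_My\rangle.\tag{2.2}$$

By (F3), the projection $P_M$ is bounded on bounded sets. It is continuous by (2.2) and (F2).

For $n\in X^*\setminus\{0\}$ and $\tau\in\mathbb R$, put $E(n,\tau)=\{x:\langle n,x\rangle=\tau\}$. Then $P_{E(n,\tau)}x=\nabla f^*(\nabla f(x)+tn)$, where $t$ solves

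$$\langle n,\nabla f^*(\nabla f(x)+tn)\rangle=\tau .$$

The left side is continuous in all variables and strictly increasing in $t$. Thus $P_{E(n,\tau)}x$ is jointly continuous in $(n,\tau,x)$.

**2.2. Semigroups and Tangent Fields.** A map is *approximable* by a family of continuous maps on a compact set $K$ if it is a uniform limit on $K$ of members of that family. If $G$ is approximable on $K$ and $F$ is approximable on $G(K)$, then $F\circ G$ is approximable on $K$ by compositions. To see this, fix an approximant of $F$ first and use its continuity at the points of $G(K)$. We use this fact without further comment.

Let $\mathcal S$ be a semigroup of continuous self-maps of $\mathbb R^m$ containing the identity $I$. Denote by $\mathcal L(\mathcal S)$ the set of continuous vector fields $Y$ such that, for each compact $K$,

$$\inf_{F\in\mathcal S}\ \sup_K|F-I-tY|=o(|t|)\quad\text{as }t\to0 .$$

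We write $[Y,Z]=(DZ)Y-(DY)Z$.

**PROPOSITION 2.1.** *The set $\mathcal L(\mathcal S)$ is a closed linear space. If $Y,Z\in\mathcal L(\mathcal S)$ are of class $C^1$, then $[Y,Z]\in\mathcal L(\mathcal S)$, and each flow map $\varphi^Y_t$ is approximable by $\mathcal S$ on every compact set on which it is defined.*

PROOF. Closedness and homogeneity follow from the definition. Additivity follows by composing approximants and using uniform continuity on compact sets.

Choose $F_j\in\mathcal S$ with $F_j=I+(t/j)Y+o(1/j)$ on a ball whose interior contains the relevant trajectories. The usual Gronwall estimate for Euler's method gives $F_j^j\to\varphi_t^Y$.

Finally, $\varphi_t^Y=I+tY+\frac{t^2}2(DY)Y+o(t^2)$ locally uniformly. Therefore

$$\varphi^Z_{-t}\varphi^Y_{-t}\varphi^Z_t\varphi^Y_t=I+t^2[Y,Z]+o(t^2).$$

Interchanging $Y$ and $Z$ gives the opposite sign. ∎

**2.3. Translation Invariant Lie Algebras.** Let $M_d$ denote the real $d\times d$ matrices. For a vector $v$ and a covector $\alpha$, let $v\otimes\alpha$ be the map $z\mapsto\alpha(z)v$. For a closed subgroup $\Gamma$ of $\mathbb R^d$, let $\Gamma_0$ be the largest linear subspace contained in $\Gamma$.

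**PROPOSITION 2.2.** *Let $\mathcal L$ be a closed, translation invariant linear subspace of $C(\mathbb R^d,\mathbb R^d)$ which contains the constant fields. Suppose that its smooth elements form a Lie algebra $\mathfrak g$ with the following properties.*

(a) *There is a smooth, positive, nonconvex function $w$ such that $wv\in\mathfrak g$ for all $v\in\mathbb R^d$.*

(b) *If $\Gamma\ne\mathbb R^d$ is a closed subgroup such that*

$$Y(\eta+\gamma)-Y(\eta)\in\Gamma_0\qquad(Y\in\mathfrak g,\ \eta\in\mathbb R^d,\ \gamma\in\Gamma),\tag{2.3}$$

*then $\Gamma=\{0\}$.*

*Then $\mathcal L=C(\mathbb R^d,\mathbb R^d)$.*

PROOF. Let $\mathcal B$ be the set of smooth functions $C:\mathbb R^d\to M_d$ with $C\mathfrak g\subset\mathfrak g$, and let $\mathcal R=\{\rho:\rho I\in\mathcal B\}$. Both are translation invariant unital algebras. Computing $[Y,CZ]-C[Y,Z]$ shows that

$$\partial_YC+C\,DY-DY\,C\in\mathcal B\qquad(C\in\mathcal B,\ Y\in\mathfrak g).\tag{2.4}$$

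*Step 1. It suffices to find a nonconstant function in $\mathcal R$.* If there is one, then the group $\Gamma$ of common periods of $\mathcal R$ is closed and different from $\mathbb R^d$. By (2.4), $\partial_Y\rho\in\mathcal R$ for all $\rho\in\mathcal R$. Hence, for $\gamma\in\Gamma$, the vector $z=Y(\eta+\gamma)-Y(\eta)$ is annihilated by every $d\rho(\eta)$. By translation invariance it is annihilated by every $d\rho$ at every point, so $z\in\Gamma_0$.

Now (b) gives $\Gamma=\{0\}$, which by translation invariance means that $\mathcal R$ separates points. Since $\rho v\in\mathfrak g$ for $\rho\in\mathcal R$ and $v\in\mathbb R^d$, the Stone–Weierstrass theorem gives the result.

Assume from now on, for a contradiction, that $\mathcal R$ consists of constants.

*Step 2. Elements of rank one.* Fix $v$ and let a prime denote $\partial_v$. Put $L_\phi Z=[\phi v,Z]=\phi Z'-d\phi(Z)v$. Direct expansion gives, for all smooth $\phi$ and $\psi$,

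$$L_\phi L_\psi Z-L_{\phi\psi}Z'-L_{\phi\psi'}Z=(\phi'\,d\psi+\psi'\,d\phi)(Z)\,v .$$

Apply this identity to the pairs $(\phi,\psi')$ and $(\phi',\psi)$ and subtract. The result is

$$L_\phi L_{\psi'}Z-L_{\phi'}L_\psi Z-L_{\phi\psi'-\phi'\psi}Z'-L_{\phi\psi''-\phi'\psi'}Z=\alpha(Z)v,$$

where $\alpha=\phi'\,d\psi'+\psi''\,d\phi-\phi''\,d\psi-\psi'\,d\phi'$.

Suppose that $\phi v,\psi v\in\mathfrak g$. Then $\mathfrak g$ also contains $\phi'v$, $\psi'v$ and

$$[\phi v,\psi v]=(\phi\psi'-\phi'\psi)v,\qquad[\phi v,\psi'v]=(\phi\psi''-\phi'\psi')v .$$

Consequently

$$v\otimes\alpha\in\mathcal B,\qquad\alpha(v)=2(\phi'\psi''-\phi''\psi').\tag{2.5}$$

Choose a line on which $\omega(t)=w(\eta_0+tv)$ is not convex. The vectors $(\omega'(t),\omega''(t))$ span $\mathbb R^2$. Otherwise $\omega$ would be affine or of the form $c_0+c_1e^{\kappa t}$, and positivity would make it convex. So there are translates $\phi,\psi$ of $w$ for which $\alpha(v)\neq0$ at the origin. This persists for all $v$ in a nonempty open set $U$.

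*Step 3. The case $d=1$.* By (2.5), the function $\phi'\psi''-\phi''\psi'$ is constant for all $\phi,\psi\in\mathfrak g$. Thus $\phi'\psi'''=\phi'''\psi'$. Since $\phi$ and $\psi$ may be translated independently, there is a constant $\kappa$ with $\phi'''=\kappa\phi'$ for all $\phi\in\mathfrak g$. If $\kappa<0$, then the elements of $\mathfrak g$ have a common nonzero period, contrary to (b). If $\kappa\ge0$, then every positive solution of this equation is convex, contrary to (a).

*Step 4. If $d\ge2$, then the values of $\mathcal B$ at any point fill $M_d$.* The set $\mathfrak l=\{DY(0):Y\in\mathfrak g,\ Y(0)=0\}$ is a Lie algebra containing $DY(\eta)$ for all $Y\in\mathfrak g$ and all $\eta$. Let

$$\Lambda=\{\ell:v\otimes\ell\in\mathfrak l\text{ for all }v\}.$$

This space is nonzero by (a). For $\ell\in\Lambda$ and $A\in\mathfrak l$, the commutator of $v\otimes\ell$ and $A$ is $v\otimes\ell A-Av\otimes\ell$, so $\ell A\in\Lambda$. Hence the proper subspace $\Gamma=\Lambda^\perp$ is invariant under every $DY(\eta)$, and therefore satisfies (2.3). It follows that $\Gamma=\{0\}$ and $\mathfrak l=M_d$.

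By (2.4), the set $\{C(0):C\in\mathcal B\}$ is now a Lie ideal of $M_d$. It contains $I$ and a matrix of rank one, so it equals $M_d$. Translation invariance gives the same conclusion at every point.

*Step 5. The contradiction for $d\ge2$.* Take $B=v\otimes\alpha$ from Step 2, and let $\mathcal I$ be the two-sided ideal of $\mathcal B$ generated by $B$. Since $\mathrm{tr}(C_1BC_2)B=BC_2C_1B$, we have $(\mathrm{tr}\,A)\,\mathcal I\subset\mathcal I$ for every $A\in\mathcal I$.

By Step 4, some $A\in\mathcal I$ satisfies $A(0)=I$. The Cayley–Hamilton theorem and Newton's identities give $(\det A)I\in\mathcal I$. Thus $\det A\in\mathcal R$, so $\det A\equiv1$ and $\mathcal I=\mathcal B$. Hence the trace of each element of $\mathcal B$ belongs to $\mathcal R$ and is constant.

If $C\in\mathcal B$ and $C(0)=0$, then $\mathrm{tr}(CC_1)\equiv0$ for all $C_1\in\mathcal B$, and Step 4 gives $C=0$. Evaluation at the origin is therefore an isomorphism of $\mathcal B$ onto $M_d$. By (2.4), each $\partial_i$ is a derivation of $\mathcal B$. Derivations of $M_d$ are inner, so there are matrices $\Omega_i$ with

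$$\partial_iC(0)=\Omega_iC(0)-C(0)\Omega_i\qquad(C\in\mathcal B).$$

Taking $C=v\otimes\alpha$ shows that each $v\in U$ is an eigenvector of $\Omega_i$. Thus every $\Omega_i$ is scalar, and $\mathcal B$ consists of the constant matrices.

Finally, (2.4) with $Y=wv$ shows that $v\otimes(dw(\eta)-dw(0))$ commutes with all matrices. It has rank at most one, so it vanishes. Hence $w$ is affine, contrary to (a). ∎

## 3. Products of Projections in Finite Dimensions

**THEOREM 3.1.** *Let $2\le\dim X<\infty$, and let $f$ be as in Section 2.1 and not quadratic. Let $F:E\to E'$ be a diffeomorphism between two hyperplanes of $X$. Then for every compact $K\subset E$ and every $\varepsilon>0$ there is a sweep $T$, with last factor $P_{E'}$, such that $\|Tx-Fx\|<\varepsilon$ for all $x\in K$.*

We first rewrite sweeps as steps of a control system. The proof then consists of five lemmata. The hypotheses of Theorem 3.1 are in force throughout this section.

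**3.1. Sweeps in Dual Coordinates.** Put $h=f^*$ and $\dim X=d+1$. For $n\ne0$, let $\pi_n$ be the quotient map of $X^*$ onto $V_n=X^*/\mathbb Rn$. If $E=E(n,\tau)$, then, by Section 2.1, the map $\beta_E=\pi_n\circ\nabla f|_E$ is a homeomorphism of $E$ onto $V_n$, and $\beta_EP_E=\pi_n\circ\nabla f$.

Set $\sigma_{n,\tau}=\nabla f\circ\beta_E^{-1}$. We call $\pi_{n'}\sigma_{n,\tau}:V_n\to V_{n'}$ a *move* from $n$ to $n'$. Let $\mathcal S(n,n')$ be the closure of the set of compositions of moves leading from $n$ to $n'$. It depends only on the lines $\mathbb Rn$ and $\mathbb Rn'$. If $E$ and $E'$ are any hyperplanes with normals $n$ and $n'$, then every such composition has the form

$$\beta_{E'}\,T\,\beta_E^{-1},\qquad T\text{ a sweep with last factor }P_{E'}.\tag{3.1}$$

Indeed, the other factors of $T$ are the projections onto the hyperplanes which define the successive moves. We put $\mathcal L_n=\mathcal L(\mathcal S(n,n))$.

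Choose linear coordinates $X^*=\mathbb R^d\times\mathbb R$ and write $n_a=(a,1)$ for $a\in\mathbb R^d$. Any prescribed normal can be made equal to $n_0$. Identify $\eta\in\mathbb R^d$ with the class of $(\eta,0)$ in $V_{n_a}$, and define

$$k(a,\tau,\eta)=\min_{\zeta\in\mathbb R}\{h(\eta+\zeta a,\zeta)-\tau\zeta\}=\max_{x\in E(n_a,\tau)}\{\langle(\eta,0),x\rangle-f(x)\}.\tag{3.2}$$

The second equality is Fenchel duality. The minimizer $\zeta=s(a,\tau,\eta)$ is unique, continuous in all variables and strictly increasing in $\tau$. It satisfies $\sigma_{n_a,\tau}(\eta)=(\eta,0)+s\,n_a$. The function $k$ is strictly convex in $\eta$. By the envelope theorem it is of class $C^1$, with

$$\partial_\tau k=-s,\qquad\nabla_ak=s\,\nabla_\eta k.\tag{3.3}$$

In these coordinates the moves from $n_a$ to $n_{a+v}$ are exactly the maps

$$\eta\mapsto\eta-s(a,\tau,\eta)\,v.\tag{3.4}$$

Let $\widehat{\mathcal S}$ be the semigroup of continuous maps $(a,\eta)\mapsto(a+v,G(a,\eta))$ of $\mathbb R^{2d}$, where $v$ is constant and $G(a,\cdot)\in\mathcal S(n_a,n_{a+v})$ for each $a$. Put $\widehat{\mathcal L}=\mathcal L(\widehat{\mathcal S})$. A small error in the $a$-coordinate can be corrected by one more move (3.4), which changes $\eta$ by an amount of the same order on compact sets. In particular,

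$$(0,Y)\in\widehat{\mathcal L}\quad\Longrightarrow\quad Y(a,\cdot)\in\mathcal L_{n_a}\text{ for all }a.\tag{3.5}$$

**3.2. Proof of the Theorem.** By a *kernel* we mean a smooth, compactly supported function $\chi\ge0$ on $\mathbb R\times\mathbb R^d$ with integral one. We put

$$s_\chi(a,\eta)=\iint s(a,\tau,\eta-b)\,\chi(\tau,b)\,d\tau\,db=\iint k(a,\tau,\eta-b)\,\partial_\tau\chi(\tau,b)\,d\tau\,db.\tag{3.6}$$

The second expression shows that $s_\chi$ is of class $C^1$. Both $s_\chi$ and its first derivatives are smooth in $\eta$.

**LEMMA 3.1.** *Each $\mathcal L_{n_a}$ is translation invariant. It contains the constant fields and the fields*

$$\big(s(a,\tau',\cdot-b')-s(a,\tau,\cdot-b)\big)\,v\tag{3.7}$$

*for all $\tau,\tau',b,b'$ and $v$. Moreover, $H_{\chi,v}=(v,-s_\chi v)$ belongs to $\widehat{\mathcal L}$ for every kernel $\chi$ and every $v$.*

PROOF. By (3.4), the fields $(v,-s(a,\tau,\eta)v)$ belong to $\widehat{\mathcal L}$. Subtracting two of them and using (3.5), we obtain (3.7) with $b=b'=0$.

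Fix $a$, and let $m(\tau)$ be the minimum of $f$ on $E(n_a,\tau)$. Supercoercivity gives $m(\tau)/\tau\to\infty$ as $\tau\to\infty$. It also shows that, for any $\delta>0$ and for $\eta$ in a bounded set, $|\langle(\eta,0),x\rangle|\le\delta f(x)$ on $E(n_a,\tau)$ once $\tau$ is large. By (3.2), $-k(a,\tau,\cdot)/m(\tau)\to1$ locally uniformly. Therefore

$$\frac1{m(\tau)}\int_0^\tau\big(s(a,t,\cdot)-s(a,0,\cdot)\big)\,dt=\frac{k(a,0,\cdot)-k(a,\tau,\cdot)-\tau s(a,0,\cdot)}{m(\tau)}\longrightarrow1 .$$

Since $\mathcal L_{n_a}$ is a closed linear space, it contains the constant fields.

By Proposition 2.1, $\mathcal S(n_a,n_a)$ contains all translations. Hence $\mathcal L_{n_a}$ and $\widehat{\mathcal L}$ are invariant under translations in $\eta$, and $(v,-s(a,\tau,\eta-b)v)\in\widehat{\mathcal L}$. Taking differences and averages of these fields proves the remaining claims. ∎

For $\tau<\tau'$ we have $\sigma_{n,\tau'}-\sigma_{n,\tau}=w_{\tau,\tau'}\,n$ with a positive function $w_{\tau,\tau'}$ on $V_n$. In coordinates, $w_{\tau,\tau'}=s(a,\tau',\cdot)-s(a,\tau,\cdot)$. We call $n$ *flat* if all these functions are convex. This property is unchanged by positive scaling of $n$. The next lemma is the only place where we use that $f$ is not quadratic.

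**LEMMA 3.2.** *The normals which are not flat are dense in $X^*$.*

PROOF. Let $n=n_0$ be flat. Fix $\eta$ and $u$, and write $\Delta\phi=\phi(\eta+u)-2\phi(\eta)+\phi(\eta-u)$. The function $\tau\mapsto\Delta k(0,\tau,\cdot)$ is nonnegative. It is also concave, because its derivative $-\Delta s(0,\tau,\cdot)$ is nonincreasing by flatness. So it is constant, and each $s(0,\tau,\cdot)$ is affine. The positive affine functions $w_{\tau,\tau'}$ are then constant. This means that the level sets $\sigma_{n,\tau}(V_n)$ of $\partial_nh$ are parallel hyperplanes.

Let $\tilde h$ be a mollification of $h$. Its Hessian is positive definite, since for $\xi\ne0$ the distribution $\partial_\xi^2h$ is a positive measure with full support. If $n$ is flat, then by the preceding paragraph the vectors $\tilde h''(\xi)n$, $\xi\in X^*$, all lie on one line through the origin. Thus $n$ is an eigenvector of $\tilde h''(0)^{-1}\tilde h''(\xi)$ for every $\xi$.

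Suppose that the flat normals contain a nonempty open set. Then $\tilde h''(\xi)=c(\xi)\tilde h''(0)$ for a scalar function $c$. In coordinates in which $\tilde h''(0)=I$, choosing $j\ne i$ gives $\partial_ic=\partial_j(\partial_i\partial_j\tilde h)=0$. So every mollification of $h$ is quadratic. Hence $h$ and $f$ are quadratic, a contradiction. ∎

**LEMMA 3.3.** *If $n$ is not flat, then $\mathcal L_n$ contains every continuous vector field.*

PROOF. Take $n=n_0$, and omit the argument $a=0$. By Proposition 2.1 and Lemma 3.1, it suffices to check conditions (a) and (b) of Proposition 2.2. A sufficiently fine mollification of a nonconvex $w_{\tau,\tau'}$ gives (a).

Let $\Gamma\ne\mathbb R^d$ be a closed subgroup satisfying (2.3). By mollification, (2.3) holds for all $Y\in\mathcal L_n$. Suppose that $\gamma\in\Gamma\setminus\{0\}$. Applying (2.3) to the fields (3.7) with $v\notin\Gamma_0$, we find that

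$$s(\tau,\eta+\gamma)-s(\tau,\eta)=c$$

is independent of $\tau$ and $\eta$. By (3.3), there is a $C^1$ function $q$ such that

$$k(\tau,\eta+\gamma)-k(\tau,\eta)=q(\eta)-c\tau .$$

Strict convexity of $k(\tau,\cdot)$ gives $\langle\nabla q,\gamma\rangle>0$ everywhere.

Now replace $\eta$ by $\eta+\gamma$. Then $s_\chi$ increases by $c$, and $\nabla_\eta s_\chi$ is unchanged. The product $s\nabla_\eta k$ increases by $c\nabla_\eta k+s\nabla q+c\nabla q$, and the last of these terms does not depend on $\tau$. By (3.3) and (3.6), $\nabla_as_\chi$ therefore increases by $c\nabla_\eta s_\chi+G_\chi$, where

$$G_\chi(\eta)=\iint s(\tau,\eta-b)\,\nabla q(\eta-b)\,\partial_\tau\chi(\tau,b)\,d\tau\,db .$$

Since $s$ is strictly increasing in $\tau$, integration by parts gives

$$\langle G_\chi,\gamma\rangle<0.\tag{3.8}$$

Let $\chi$ and $\chi'$ be two kernels. The bracket $[H_{\chi,v},H_{\chi',v'}]$ equals $(0,Y)$, where

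$$Y=\langle\nabla_as_\chi-s_{\chi'}\nabla_\eta s_\chi,v'\rangle\,v-\langle\nabla_as_{\chi'}-s_\chi\nabla_\eta s_{\chi'},v\rangle\,v'.$$

By Proposition 2.1 and (3.5), $Y\in\mathcal L_n$. The terms containing $c$ cancel in $Y(\gamma)-Y(0)$. Hence (2.3) yields

$$\langle G_\chi(0),v'\rangle\,v-\langle G_{\chi'}(0),v\rangle\,v'\in\Gamma_0\qquad(v,v'\in\mathbb R^d).\tag{3.9}$$

Suppose first that $d\ge2$. Take $\chi'=\chi$, $v'=\gamma$ and $v\perp G_\chi(0)$. By (3.8) and (3.9), the proper subspace $\Gamma_0$ contains, and so equals, the hyperplane $G_\chi(0)^\perp$. Thus $\Gamma_0\ne\{0\}$ and $\gamma\notin\Gamma_0$. But the argument applies to every nonzero $\gamma\in\Gamma$, including those in $\Gamma_0$. This is a contradiction.

Suppose next that $d=1$. Then $\Gamma_0=\{0\}$, and (3.9) says that $G_\chi(0)$ does not depend on $\chi$. Hence the distribution $\partial_\tau(q's)$ is constant. It follows that $s(\tau,\eta)=s(0,\eta)+\tau w(\eta)$ for a positive function $w$, and that

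$$k(\tau,\eta)=k(0,\eta)-\tau s(0,\eta)-\tfrac12\tau^2w(\eta).$$

Dividing by $\tau^2$ and letting $\tau\to\infty$ shows that $w$ is concave. Being positive, it is constant. Then $n$ is flat, again a contradiction. This proves (b). ∎

**LEMMA 3.4.** *For every $n\neq0$, the set $\mathcal S(n,n)$ contains all orientation preserving diffeomorphisms of $V_n$.*

PROOF. First let $n$ be not flat, and let $G$ be such a diffeomorphism of $V_n=\mathbb R^d$. Then $G$ is smoothly isotopic to $I$. Indeed, after a translation we may assume that $G(0)=0$, and we can use the maps $G(t\,\cdot)/t$ together with a path of invertible matrices from $DG(0)$ to $I$.

Cutting off the velocity field of the isotopy, we see that on a given compact set $G$ is the time-one map of a compactly supported, time-dependent smooth field. Freezing this field on short time intervals approximates $G$ by compositions of flow maps. These belong to $\mathcal S(n,n)$ by Lemma 3.3 and Proposition 2.1.

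Now let $n=n_0$ be arbitrary. By Lemma 3.2 there are normals $n_a$ which are not flat, with $a\to0$. Move from $n_0$ to $n_a$ with $\tau=0$, apply $G\in\mathcal S(n_a,n_a)$, and move back with $\tau=0$. By (3.4), these compositions converge to $G$. ∎

**LEMMA 3.5.** *For all nonzero $n$ and $n'$, the set $\mathcal S(n,n')$ contains every diffeomorphism of $V_n$ onto $V_{n'}$.*

PROOF. Fix an orientation of $X^*$. Declare a basis of $V_n$ positive if its representatives, followed by $n$, form a positive basis of $X^*$. Write $n\sim n'$ if both $\mathcal S(n,n')$ and $\mathcal S(n',n)$ contain all orientation preserving diffeomorphisms. By Lemma 3.4 this is an equivalence relation, and $n\sim tn$ for $t>0$.

We claim that $n_0\sim n_v$ for small $v$. Fix a kernel $\chi$. For small $v$, the solutions of $\dot\eta=-s_\chi(tv,\eta)v$ which start in the closed unit ball stay in the ball of radius two for $0\le t\le1$. Cutting off the right side outside the latter ball, we obtain as time-one map an orientation preserving diffeomorphism $\Theta$ of $\mathbb R^d$. Apply Proposition 2.1 to $H_{\chi,v}$ and correct the $a$-coordinate by a move. This shows that $\Theta$ is approximable by $\mathcal S(n_0,n_v)$ on the unit ball.

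Given an orientation preserving diffeomorphism $G$ and a compact set $K$, choose a positive dilation $L$ which maps $K$ into the unit ball. The factorization $G=(GL^{-1}\Theta^{-1})\,\Theta\,L$ and Lemma 3.4 show that $G$ is approximable on $K$. Thus $G\in\mathcal S(n_0,n_v)$. The reversed flow treats $\mathcal S(n_v,n_0)$, and the claim follows.

The equivalence classes are therefore open. Since $X^*\setminus\{0\}$ is connected, $n\sim n'$ and $n\sim-n'$. The space $V_{-n'}$ is $V_{n'}$ with the opposite orientation, so both orientations are covered. ∎

PROOF OF THEOREM 3.1. Let $n$ and $n'$ be normals of $E$ and $E'$. After origins are chosen in the two hyperplanes, $\beta_{E'}$ is the gradient of $f|_{E'}$ and $\beta_E^{-1}$ is the gradient of $(f|_E)^*$. The gradient of a differentiable convex function on $\mathbb R^d$ is a locally uniform limit of diffeomorphisms: mollify the function and add a small positive multiple of $|\cdot|^2$. Hence $\beta_{E'}F\beta_E^{-1}\in\mathcal S(n,n')$ by Lemma 3.5. The result now follows from (3.1). ∎

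## 4. Consistent Systems in Infinite Dimensions

In infinite dimensions the map to be approximated is arbitrary. Moreover, the hyperplanes can be chosen to satisfy the consistency assumption of [13, Theorem 5.1].

**THEOREM 4.1.** *Let $\dim X=\infty$, and let $f$ be as in Section 2.1 and not quadratic. Let $K\subset X$ be compact, let $F:K\to X$ be continuous, and let $\varepsilon>0$. Then there are closed hyperplanes $E_1,\dots,E_N$ with linearly independent normals, and hence with a common point, such that*

$$\|P_{E_N}\cdots P_{E_1}x-Fx\|<\varepsilon\qquad\text{for all }x\in K .$$

We need a locally uniform version of Bregman's convergence theorem [6].

**LEMMA 4.1.** *If $M\neq X$ is a closed affine subspace, then $P_M$ is approximable by sweeps on every compact set $K$.*

PROOF. Suppose first that $M=E_1\cap\dots\cap E_m$. Let $T=P_{E_m}\cdots P_{E_1}$, and let $V$ be the span of the normals. Fix $x$ and put $z=P_Mx$. By (2.1), $D_f(z,T^jx)$ is nonincreasing in $j$. By (F3) and (F1), the points $\nabla f(T^jx)$ form a bounded sequence in the finite-dimensional affine space $\nabla f(x)+V$. Hence $\{T^jx\}$ has a strong cluster point $\bar x$, and $D_f(z,T\bar x)=D_f(z,\bar x)$.

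By (2.1), this forces $\bar x\in M$. Since $\nabla f(\bar x)-\nabla f(x)\in V$, we get $\bar x=z$. So the continuous functions $x\mapsto D_f(P_Mx,T^jx)$ decrease to zero. By Dini's theorem, (F3) and (F2), $T^j\to P_M$ uniformly on $K$.

In general, let $M'$ run through the finite intersections of closed hyperplanes containing $M$, directed by reverse inclusion. By (2.1), the functions

$$D_f(P_Mx,P_{M'}x)=D_f(P_Mx,x)-D_f(P_{M'}x,x)$$

decrease along this net. The points $P_{M'}x$ are bounded, and their weak cluster points lie in $M$. Weak lower semicontinuity of $D_f(\cdot,x)$ therefore shows that the limit is zero. As before, $P_{M'}\to P_M$ uniformly on $K$. ∎

PROOF OF THEOREM 4.1. Choose $\delta>0$ such that $\|Fx-Fy\|<\varepsilon/2$ whenever $x,y\in K$ and $\|x-y\|<3\delta$. Let $p_1,\dots,p_m\in K$ be a $\delta$-net of $K$.

As $W$ increases through the finite-dimensional subspaces of $X$, the functions $D_f(P_Wx,x)$ decrease to zero. By Dini's theorem and (F2), $\|P_Wx-x\|<\delta$ on $K$ for all sufficiently large $W$. Fix such a $W$ which contains all the points $p_i$ and $Fp_i$. Since the failure of $\nabla f$ to be affine is witnessed by three vectors, we may also assume that $f|_W$ is not quadratic.

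The open balls of $W$ with centers $p_i$ and radius $2\delta$ cover $P_W(K)$. Take smooth functions $\theta_i\ge0$ on $W$, supported in these balls, with sum one on $P_W(K)$. The smooth map $F_0=\sum_i\theta_i\,Fp_i$ of $W$ into $W$ satisfies $\|F_0P_Wx-Fx\|<\varepsilon/2$ on $K$.

Choose a linear injection $J:W\to X$ with $JW\cap W=\{0\}$, and put $E=W\oplus JW$. For $t>0$ the formula

$$G_t(u+Ju')=F_0u+u'+tJu\qquad(u,u'\in W)$$

defines a diffeomorphism of $E$. For small $t$ we have $\|G_tP_Wx-Fx\|<\varepsilon$ on $K$.

Regard $E$ as a hyperplane of a subspace $X_1\subset X$, and apply Theorem 3.1 to $f|_{X_1}$. It shows that $G_t$ is approximable on $P_W(K)$ by products of Bregman projections onto affine subspaces of $X$. By Lemma 4.1, $G_tP_W$ is approximable on $K$ by sweeps. So some sweep is within less than $\varepsilon$ of $F$ on $K$.

Since $X^*$ is infinite-dimensional, an arbitrarily small perturbation makes the normals of this sweep linearly independent. The strict inequality persists by the joint continuity noted in Section 2.1. ∎

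The common points depend on $K$, $F$ and $\varepsilon$, and may lie very far from $K$. This is how Theorem 4.1 is compatible with the inequality $D_f(z,Tx)\le D_f(z,x)$.

## 5. Inconsistent Systems

For linear systems in Euclidean space, the consistency assumption behind Algorithm (1.1) can be dropped, provided that solutions are replaced by fixed points of the sweep. No other function $f$ allows this.

**THEOREM 5.1.** *Let $2\le\dim X<\infty$, and let $f$ be as in Section 2.1. The following statements are equivalent.*

(i) *The function $f$ is quadratic.*

(ii) *For every sweep $T$ and every $x$, the sequence $\{T^jx\}$ converges.*

(iii) *For every sweep $T$ which has a fixed point and every $x_0$, Algorithm (1.1) is well defined and converges to a minimizer of $D_f(\cdot,x_0)$ over the fixed points of $T$.*

(iv) *There is a nonconstant continuous function $\rho:X\times X\to\mathbb R$ such that $\rho(P_Ex,P_Ey)\le\rho(x,y)$ for all $x,y$ and all hyperplanes $E$.*

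PROOF. If $f$ is quadratic, then $\sqrt{D_f}$ is a Euclidean distance and the projections are orthogonal. Thus (iv) holds, and (ii) is Tanabe's theorem [15]. Statement (iii) is the convergence theorem of Nakajo and Takahashi [10], which covers (1.1) for any nonexpansive map with a fixed point in a Hilbert space.

Now suppose that $f$ is not quadratic. Fix a hyperplane $E$ with affine coordinates $(u_1,u')\in\mathbb R\times\mathbb R^{d-1}$.

*Failure of* (ii). Let $g$ be an odd increasing diffeomorphism of $\mathbb R$ with $g([1,2])\subset(1,2)$. The diffeomorphism $(u_1,u')\mapsto(-g(u_1),u'/2)$ maps each of the boxes $\pm[1,2]\times[-1,1]^{d-1}$ into the interior of the other. By Theorem 3.1, so does some sweep. None of its orbits starting in these boxes converges.

*Failure of* (iii). Let $B$ be the closed unit ball of $E$ about a point $p$, and let $x_0\in B\setminus\{p\}$. Put $r=\max_BD_f(\cdot,x_0)$. For $L\ge2$ let $Fx=p+L(x-p)$, and choose a sweep $T$ with values in $E$ such that $\|T-F\|\le1$ on $B$. The map

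$$x\mapsto p-\frac{Tx-Fx}{L-1}$$

sends $B$ into itself. By Brouwer's theorem it has a fixed point $\bar x$, and then $T\bar x=\bar x$.

If $L$ is large, then $\|Tx_0\|$ is large. By (F3), the half-space $C_0$ then misses the bounded set $\{z:D_f(z,x_0)\le r\}$. Since $x_{j+1}\in Q_j$, the numbers $D_f(x_j,x_0)$ are nondecreasing as long as the algorithm is defined. Therefore

$$D_f(x_j,x_0)\ge D_f(x_1,x_0)>r\ge D_f(\bar x,x_0)\qquad(j\ge1),$$

and (iii) fails.

*Failure of* (iv). Let $x\ne y$ and $x'\ne y'$. Each pair lies in a hyperplane, and some affine bijection between these hyperplanes carries the first pair to the second. By Theorem 3.1, any continuous $\rho$ satisfying the inequality in (iv) has $\rho(x',y')\le\rho(x,y)$. So $\rho$ is constant off the diagonal, and hence everywhere. ∎

From dimension three on, the iterates can be chaotic.

**PROPOSITION 5.1.** *Let $3\le\dim X<\infty$, and let $f$ be as in Section 2.1 and not quadratic. Then there are a sweep $T$ and disjoint compact sets $K_0,K_1$ such that, for every sequence $\{i_j\}$ of zeros and ones, some $x$ satisfies $T^jx\in K_{i_j}$ for all $j\ge0$.*

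PROOF. Consider the cube $[-1,1]^d$ in a hyperplane $E$. Take Smale's horseshoe diffeomorphism [14] in the first two coordinates and multiplication by $1/2$ in the others. There are two disjoint slabs $K_i=I_i\times[-1,1]^{d-1}$ in the cube, each mapped into $\mathbb R\times(-1,1)^{d-1}$ with its two end faces sent to different components of $\{|u_1|>1\}$. These conditions are stable under uniform approximation, so some sweep $T$ satisfies them.

Call a path in the cube *crossing* if it joins the faces $u_1=\pm1$. For either $i$, every crossing path has a subpath in $K_i$ whose image under $T$ is crossing. By induction, every finite itinerary occurs. Compactness gives the infinite ones. ∎

## 6. Particular Cases

**6.1. Uniformly Smooth and Uniformly Convex Spaces.** In such a space the function $f=(1/p)\|\cdot\|^p$, $1<p<\infty$, satisfies our assumptions. It is quadratic only if $p=2$ and the norm comes from an inner product. For $p=2$ the Bregman projections are Alber's generalized projections [3]. Theorem 4.1 therefore gives the following alternative.

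**COROLLARY 6.1.** *Let $X$ be an infinite-dimensional, uniformly smooth and uniformly convex Banach space. Then exactly one of the following holds: $X$ is a Hilbert space, or the consistent products of generalized projections onto hyperplanes are dense in $C(X,X)$ for uniform convergence on compact sets.*

The second case includes $\ell^p$ and $L^p[0,1]$ for $1<p<\infty$, $p\ne2$.

**6.2. Hilbert Spaces.** The results also apply to arbitrarily small perturbations of the classical setting. Let $e$ be a unit vector of an infinite-dimensional Hilbert space, let $0<\delta<1$, and put

$$f(x)=\tfrac12\|x\|^2+\delta\cos\langle e,x\rangle .$$

By (2.2), each projection onto a hyperplane is Lipschitz with constant $(1+\delta)/(1-\delta)$, which is as close to one as we please. Nevertheless, the consistent sweeps are dense in $C(X,X)$. The Lipschitz bound also shows that the number $N$ in Theorem 4.1 cannot in general be bounded independently of $F$.
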